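# Word Equations With Unknowns Under Star and Intersection but Without Complement Are Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that word equations remain decidable together with membership constraints whose expressions contain the unknowns themselves, under arbitrarily nested union, concatenation, star, and intersection. Complement cannot be added, even over one letter. Our motivation is theorem proving with raising instead of Skolemization. For function symbols of arity at most one, we decide whether some substitution closes given sequents of literals without negated equations when lemmas $\forall z\,(P(z)\to Q(t))$ may be applied any number of times. Inclusion between the sets of closing substitutions is undecidable. We also decide equations in free groups together with membership in subgroups with two unknown generators and non-membership in subgroups with any number of unknown generators.

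## 1 Introduction

§1 describes the problem and its origin, and §2 fixes the notation. In §3 we split a system of constraints into a lower and an upper system of bounded size. In §4 this yields a computable bound on shortest solutions. The consequences for proof search and for free groups are drawn in §5 and §6. The conclusion in §7 is followed by all proofs, the references, and the notes.

### 1.1 Raising and Lemma Application

Wirth (1998) replaces Skolemization with raising and variable-conditions. His proofs are forests, so that the sequent of one tree can serve as a lemma in another, and a substitution that closes the forest also solves the input. Suppose that raising is written out with function variables, cf. Miller (1992).¹ Then the lemma $\forall z\,\exists w\,(P(z)\to P(w))$ becomes $\forall z\,(P(z)\to P(y(z)))$. The variable $z$ can be instantiated anew in each application. The variable $y$ is rigid: it gets one value in the whole forest.

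**Example 1.1.** Let all function symbols be at most unary. Suppose that the lemmas
$$\forall z\,(P(z)\to P(y_1(z))),\qquad \forall z\,(P(z)\to P(y_2(z)))$$
are available for the sequent $\neg P(c),\ P(x(c))$. Instantiate $x,y_1,y_2$ with compositions of function symbols, read as words $X,Y_1,Y_2$. The sequent follows from the lemmas iff
$$X\in (Y_1\cup Y_2)^*.$$
The other leaves of the forest impose further conditions on the same three words.

A prover can enumerate the possible chains of lemma applications and solve a unification problem for each. If there is no solution, this search does not end. We ask whether the existence of a solution can be decided without bounding the number of applications.

### 1.2 Word Equations

Even without lemmas we are facing second-order unification. This is undecidable with a binary function symbol, cf. Goldfarb (1981). With unary symbols it reduces to word equations, cf. Farmer (1988), which are decidable by Makanin (1977).

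Schulz (1992) added constraints $X\in L$ for *fixed* regular languages $L$. Plandowski (2004) and Jeż (2016) gave procedures in polynomial space. Free groups are treated in Makanin (1982) and, with fixed rational constraints, in Diekert, Gutiérrez & Hagenah (2005). For other kinds of constraints cf. the survey of Ciobanu (2024).

Regular expressions with variables were studied by Barceló, Reutter & Libkin (2013). Freydenberger & Holldack (2018) reduce expressions with back-references to word equations, provided that no variable occurs under a star. Rigid variables in equational hypotheses lead to a different extension of word equations, cf. Degtyarev, Matiyasevich & Voronkov (1996) and Gurevich & Voronkov (1999). We do not treat that extension.

### 1.3 Unknowns Under Star and Intersection

We admit constraints $u\in E$, where $E$ is built from letters *and unknowns* by union, concatenation, star, and intersection. An example is
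$$X\in\big(((Y\cup Z)^*\cap aW^*)\,b\big)^*.$$
Our main result is that finite systems of such constraints, word equations, and inequations are decidable (Theorem 4.4 and Corollary 4.5).

The classical procedures use two facts. An equation has only boundedly many boundaries between its symbols, and the automata for the constraints are known in advance. Both facts fail here. Moreover, over one letter $X\in Y^*$ expresses divisibility, so linear arithmetic no longer describes the exponents.

We cut a solution at the centers of a few non-periodic windows. A cut may fall into any of the unboundedly many copies of $Y$ under a star. Close to the ends of $Y$, however, it can fall on only boundedly many positions. Hence, at every scale, a system of bounded size says which replacements of the pieces are safe. Two distant scales have the same system, and inserting the pieces of the smaller scale at the larger one shortens the solution.

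Several ideas come from earlier work.

- Factorizing at windows of a given length follows Plandowski (2004).
- Bounding the exponent of periodicity first is Makanin's strategy.
- Counting parses at a critical position is classical, cf. Lothaire (1983), Chapter 8.
- Arithmetic with divisibility was applied to rigid variables by Degtyarev, Matiyasevich & Voronkov (1996), and to quadratic word equations by Lin & Majumdar (2018).
- Lemma 4.1 starts from the parity argument of Eisenbrand & Shmonin (2006) for convex sets of lattice points, and carries it through nested stars and intersections.

### 1.4 Without Complement

Constraints $X\notin(Y\cup Z)^*$ make the problem undecidable (Theorem 5.3). Thus, among the usual operators on regular expressions, complement is the only one under which unknowns cannot be admitted in general. For the goals of §5 this separates two questions. We can decide whether a closing substitution exists, but not whether all closing substitutions of one set of goals close another.

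## 2 Basic Notions, Notations, and Tools

Let $\mathbb N=\{0,1,\dots\}$. The *positions* of a word $w$ are $0,\dots,|w|$, and $w[i,j)$ is the factor between the positions $i$ and $j$. Two words are *prefix-comparable* if one is a prefix of the other, and *suffix-comparable* if one is a suffix of the other.

The *local period* of $w$ at $i$ is the least length of a nonempty word that is suffix-comparable with $w[0,i)$ and prefix-comparable with $w[i,|w|)$. It cannot decrease when $w$ is extended at either end. A word is *unbordered* if no nonempty proper prefix of it is also a suffix.

Besides Dickson's lemma and the effective closure properties of regular languages, the main proof uses three published results.

- **(T1)** Each nonempty word has a position whose local period is at least the least period of the word. This is the Critical Factorization Theorem, cf. Lothaire (1983), Chapter 8.
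- **(T2)** Each primitive word has an unbordered cyclic conjugate, namely its Lyndon conjugate, cf. Lothaire (1983), Chapter 5.
- **(T3)** The existential theory of $(\mathbb N;0,1,+,\mid)$ is decidable, where $\mid$ is divisibility, cf. Bel'tyukov (1976) and Lipshitz (1978).

To cover free groups, we equip the finite alphabet $A$ and the finite set of unknowns with an involution $x\mapsto\bar x$ without fixed points. It extends to words by $\overline{uv}=\bar v\bar u$. A word is *reduced* if it has no factor $a\bar a$. A nonempty reduced word differs from its involute.

**Definition 2.1 (Expression, System).** A *pattern* is a word of letters and unknowns. *Expressions* are built from $\emptyset$, $\varepsilon$, letters, and unknowns by $\cup$, $\cap$, concatenation, and $^*$.

A *valuation* $\sigma$ maps unknowns to words over $A$, with $\sigma(\bar X)=\overline{\sigma(X)}$. It gives a word $\sigma(u)$ for each pattern $u$ and a regular language $\sigma[E]$ for each expression $E$.

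A *system* consists of an alphabet, a set of unknowns, and finitely many *constraints* $u\in E$. A valuation *solves* it if $\sigma(u)\in\sigma[E]$ for all of them. The system is *simple* if each left-hand side $u$ is a single unknown. It is *reduced* if it is simple and constrains each unknown to the regular language of reduced words.

The *size* of a system counts its letters, its unknowns, and the symbols in its constraints. Up to renaming, there are only finitely many systems of each size, and they can be listed.

A *weighting* gives each letter a positive integer, the same for $a$ and $\bar a$. The weight of a word is the sum over its letters, and the weight of a valuation is the sum over its values. A solution is *minimal* if it has least weight among all solutions for some weighting. It is *shortest* if this holds for the constant weighting 1.

## 3 The Lower and the Upper System

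**Definition 3.1 (Windows, Candidates, Cuts).** Let $\ell,e$ be positive integers. An *$(\ell,e)$-set of windows* is a set $\Lambda\subseteq A^{2\ell}$ that is closed under the involution and whose elements have local period at least $\ell/e$ at position $\ell$.

Write a window as $\lambda=\lambda'\lambda''$ with $|\lambda'|=|\lambda''|=\ell$. A position $i$ of $w$ *fits* $\lambda$ if $w[0,i)$ is suffix-comparable with $\lambda'$ and $w[i,|w|)$ is prefix-comparable with $\lambda''$. A *candidate* of $w$ is a position that fits some window. A *cut* is a candidate $i$ with $\ell\le i\le |w|-\ell$.

So a cut is the center of an occurrence of a window. At the other candidates the window overhangs an end of the word.

**Lemma 3.2 (Spacing).** *A word $w$ has at most $e|\Lambda||w|/\ell$ cuts and at most $2e|\Lambda|$ other candidates.*

Now fix a valuation $\sigma$ and a set of windows $\Lambda$.

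**Definition 3.3 (Blocks, Fragments, Frames).** An unknown $Y$ is *long* if $\sigma(Y)$ has a cut. The candidates divide $\sigma(Y)$ into nonempty *pieces*. A piece between two cuts is a *block*. Every other piece is a *fragment*.

For each occurrence of a fragment in each $\sigma(Y)$ we take a new *fragment unknown*. The pieces of $\sigma(\bar Y)$ are the involutes of those of $\sigma(Y)$, and we pair the new unknowns accordingly. The *frame* of $Y$ is
$$\pi(Y)=Y_1\cdots Y_r\quad\text{if $Y$ is not long,}\qquad \pi(Y)=Y_1\cdots Y_r\;Y\;Y_{r+1}\cdots Y_s\quad\text{if $Y$ is long.}$$
Here the $Y_i$ are the fragment unknowns of $Y$ in order, and the middle symbol $Y$ stands for the possibly empty sequence of blocks. For a letter we put $\pi(a)=a$.

By Lemma 3.2, a frame has at most $2e|\Lambda|+2$ fragment unknowns.

A *lower expression* is an expression over $A$ and the fragment unknowns. An *upper expression* is an expression whose atoms are $\emptyset$, $\varepsilon$, long unknowns, and *brackets* $[D]$ with $D$ a lower expression.

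An *interpretation* $(\eta',\theta')$ consists of a valuation $\eta'$ of the fragment unknowns and of a finite sequence of words $\theta'(Y)$ for each long $Y$, compatible with the involution. An upper expression then denotes a set of sequences of words. The unknown $Y$ denotes $\{\theta'(Y)\}$, the bracket $[D]$ denotes the one-element sequences $(b)$ with $b\in\eta'[D]$, and the operators have their usual meaning.

Write $\lfloor s\rfloor$ for the concatenation of the words of a sequence $s$. The valuation $\eta'\star\theta'$ evaluates each frame with $\eta'$ on the fragment unknowns and with $\lfloor\theta'(Y)\rfloor$ on the middle symbol. The *given* interpretation $(\eta,\theta)$ consists of the actual fragments and block sequences, so that $\eta\star\theta=\sigma$.

A *marking* of a word $w$ is a set of candidates of $w$ that contains all cuts and does not contain $|w|$. A nonempty marking divides $w$ as $h\,b_1\cdots b_r\,t$, where $h$ may be empty. We call $(h,(b_1,\dots,b_r),t)$ its *triple*. Let $H,T$ be lower expressions and $U$ an upper expression. A triple $(h,s,t)$ *matches* $(H,U,T)$ if its components belong to the sets denoted by $H$, $U$, and $T$.

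**Lemma 3.4 (Splitting).** *From an expression $E$ and the frames one can compute a lower expression $E^\circ$ and a finite set $\mathrm{Sp}(E)$ of triples $(H,U,T)$ with the following properties.*

1. *For each interpretation $(\eta',\theta')$, the language $(\eta'\star\theta')[E]$ includes $\eta'[E^\circ]$. It also contains $h\lfloor s\rfloor t$ whenever $(h,s,t)$ matches an element of $\mathrm{Sp}(E)$.*
2. *Let $w\in\sigma[E]$, and let $C$ be a marking of $w$. If $C$ is empty, then $w\in\eta[E^\circ]$. Otherwise the triple of $C$ matches an element of $\mathrm{Sp}(E)$ under the given interpretation.*

**Lemma 3.5 (Decomposition).** *There is a computable function $d$ with the following property. Let $\sigma$ solve a simple system $S$ of size at most $n$. Let $\Lambda$ be an $(\ell,e)$-set of at most $m$ windows such that no block equals its involute. Fix a weighting and, optionally, a block $b_0$.*

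*Then there are a set $B$ of blocks, closed under the involution, and two systems of size at most $d(n,m,e)$:*

- *a system $S_{\rm low}$ over $A$, whose unknowns are the fragment unknowns and the elements of $B$;*
- *a simple system $S_{\rm up}$ over the alphabet $B$, whose unknowns are the long unknowns.*

*They satisfy:*

1. *Let $\eta'$ solve $S_{\rm low}$ and let $\tau'$ solve $S_{\rm up}$. Let $\theta'(Y)$ be the sequence of $\eta'$-values of the letters of $\tau'(Y)$. Then $\eta'\star\tau':=\eta'\star\theta'$ solves $S$.*
2. *$S_{\rm low}$ is solved by $\eta$, extended by giving each element of $B$ itself as its value.*
3. *$S_{\rm up}$ has a solution $\tau$ that results from $\theta$ by replacing each block with an element of $B$ of no greater weight. The block $b_0$ is not changed.*
4. *In $S_{\rm low}$ the elements of $B$ occur only as entire left-hand sides.*

The bound $d(n,m,e)$ depends neither on $\ell$ nor on the length of the solution.

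## 4 The Bound on Shortest Solutions

We first treat a single letter, then powers of arbitrary words, and finally the length of the solution.

**Lemma 4.1 (One Letter).** *Let $E$ be an expression in one letter $c$ and unknowns $Z_1,\dots,Z_r$. One can compute an existential formula over $(\mathbb N;0,1,+,\mid)$ that holds of $(k,n_1,\dots,n_r)$ iff $c^k$ belongs to $E$ under $Z_i\mapsto c^{n_i}$.*

**Lemma 4.2 (Powers of a Letter).** *There is a computable function $g$ such that, for each minimal solution of a simple system of size at most $n$ and each letter $a$, no value has the factor $a^{g(n)}$.*

**Lemma 4.3 (Exponent of Periodicity).** *From $n$ one can compute an $e$ such that, for each shortest solution of a reduced system of size at most $n$, no value has a factor $w^e$ with $w\ne\varepsilon$.*

**Theorem 4.4.** *From $n$ one can compute a bound on the lengths of the values of all shortest solutions of reduced systems of size at most $n$. Hence solvability of reduced systems is decidable.*

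For ordinary words, neither the involution nor reducedness appears in the result.

**Corollary 4.5.** *Let $A_0$ be a finite alphabet without involution. Satisfiability in $A_0^*$ is decidable for formulas built by $\wedge$ and $\vee$ from $u=v$, $u\neq v$, and $u\in E$. Here $u,v$ are patterns and $E$ is an expression, in which subexpressions without unknowns may also be complemented.*

## 5 Closing Goals and Preserving Solutions

Let $\Sigma$ be a finite one-sorted signature that has a constant and no function symbol of arity above one. Terms are built from $\Sigma$, free $\gamma$-variables (existential), free $\delta$-variables (universal), and unary *raising variables*. A *substitution* maps $\gamma$-variables to terms without raising variables. It maps raising variables to abstractions $\lambda z.\,t$, where $t$ is built from $z$ and $\Sigma$.

We take the following notions from Wirth (1998). A *variable-condition* $R$, here finite, is a set of pairs of a $\gamma$-variable and a $\delta$-variable. Let $U_\sigma$ contain $(y,x)$ iff the $\delta$-variable $y$ occurs in the value of the $\gamma$-variable $x$. Then $\sigma$ is an *existential $R$-substitution* if the relation $U_\sigma\circ R$ (first $U_\sigma$, then $R$) is irreflexive. It is a *strong* one if this relation is acyclic.

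**Definition 5.1 (Step Lemma, Goal, Closing).** A *step lemma* is a formula $\forall z\,(P(z)\to Q(t))$, where $P,Q$ are unary predicate symbols and the term $t$ may contain $z$. A *goal* consists of a finite set of step lemmas and a sequent, read disjunctively, of literals other than negated equations.

A substitution *closes* the goal if the instantiated lemmas imply the instantiated sequent in first-order logic with equality, the free variables being read as constants.²

**Theorem 5.2.** *Given such a $\Sigma$, a finite set of goals, and a finite variable-condition $R$, it is decidable whether some existential $R$-substitution closes all the goals. The same holds for strong existential $R$-substitutions.*

**Theorem 5.3.** *The following problems are undecidable.*

1. *Solvability of conjunctions of word equations, constraints $u\in(Y\cup Z)^*$, and constraints $X\notin(Y\cup Z)^*$, even over one letter.*
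2. *Given finite sets of goals $G_0$ and $G_1$, whether each substitution that closes all of $G_1$ also closes all of $G_0$. This holds even with one constant, one unary function symbol, and the empty variable-condition.*

## 6 Free Groups

Let $F$ be a finitely generated free group. A *group term* is a product of elements of $F$, unknowns, and their inverses. We write $\langle v_1,\dots,v_k\rangle$ for the subgroup generated by the values of $v_1,\dots,v_k$.

**Theorem 6.1.** *Satisfiability in $F$ is decidable for formulas built by $\wedge$ and $\vee$ from the following conditions on group terms:*

1. *$u=v$, $u\ne v$, $u\in L$, and $u\notin L$, for given rational subsets $L$ of $F$;*
2. *$u\in H$ and $u\notin H$, where each subgroup unknown $H$ ranges over the subgroups whose rank is at most a given number;*
3. *$u\notin\langle v_1,\dots,v_k\rangle$, for any $k$;*
4. *$u\in\langle v,w\rangle$.*

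## 7 Conclusion

Unknowns can be admitted under union, concatenation, star, and intersection without losing the decidability of word equations, but not under complement. To our knowledge, the positive result is new already for word equations with constraints $X\in(Y_1\cup\dots\cup Y_k)^*$. For monadic goals with raising variables and step lemmas, it removes the need to bound the number of lemma applications.

Our bound is computable, but we do not claim that it is elementary. Goals with equational hypotheses are not covered. We have also not settled membership $u\in\langle v_1,\dots,v_k\rangle$ in free groups for $k\ge3$, because our proof of Theorem 6.1(4) uses a test for bases that is special to rank two.

## 8 The Proofs

**Proof of Lemma 3.2.** Let $i<j$ both fit $\lambda'\lambda''$, and put $z=w[i,j)$. As a prefix of $w[i,|w|)$, the word $z$ is prefix-comparable with $\lambda''$. As a suffix of $w[0,j)$, it is suffix-comparable with $\lambda'$. Hence $j-i\ge\ell/e$.

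So a fixed window is fitted by at most $e$ positions below $\ell$, and by at most $e$ positions above $|w|-\ell$. If it is fitted by $k\geq1$ cuts, then $(k-1)\ell/e\le|w|-2\ell$, which gives $k\le e|w|/\ell$. **Q.e.d. (Lemma 3.2)**

**Proof of Lemma 3.4.** A marking of $w_1w_2$ induces markings of $w_1$ and $w_2$: the marks below $|w_1|$ go to $w_1$, and the others go to $w_2$. Indeed, a candidate remains a candidate in each factor that contains its position, and a cut of a factor is a cut of the whole word. We proceed by induction on $E$.

*$E$ is $\emptyset$ or $\varepsilon$.* Put $E^\circ=E$ and $\mathrm{Sp}(E)=\emptyset$. The empty word has only the empty marking.

*$E$ is a letter or an unknown $y$.* Put $E^\circ=\emptyset$ if $y$ is a long unknown, and $E^\circ=\pi(y)$ otherwise. Consider all factorizations
$$\pi(y)=u_0u_1\cdots u_{r+1}\qquad(r\ge0)$$
in which $u_1,\dots,u_{r+1}$ are nonempty and, for long $y$, the middle symbol $y$ is by itself one of $u_1,\dots,u_r$. Each of them contributes $(u_0,\ u_1'\cdots u_r',\ u_{r+1})$ to $\mathrm{Sp}(E)$. Here $u_i'=y$ for the middle symbol, and $u_i'=[u_i]$ otherwise.

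A matching triple concatenates to $(\eta'\star\theta')(y)$, which gives (1). A marking of $\sigma(y)$ consists of all cuts and of some positions at which a fragment, or the letter $y$, begins. If it is empty, then $y$ is not long. Otherwise it determines one of the above factorizations. This gives (2).

*$E=E_1\cup E_2$.* Put $E^\circ=E_1^\circ\cup E_2^\circ$ and $\mathrm{Sp}(E)=\mathrm{Sp}(E_1)\cup\mathrm{Sp}(E_2)$. Both properties are inherited.

In the next two cases, $(H_i,U_i,T_i)$ ranges over $\mathrm{Sp}(E_i)$.

*$E=E_1\cap E_2$.* Put $E^\circ=E_1^\circ\cap E_2^\circ$, and take all triples
$$(H_1\cap H_2,\ U_1\cap U_2,\ T_1\cap T_2).$$
Whatever matches this triple matches both $(H_i,U_i,T_i)$, which gives (1). For (2), apply both induction hypotheses to the same marking.

*$E=E_1E_2$.* Put $E^\circ=E_1^\circ E_2^\circ$, and take all triples
$$(H_1,\ U_1,\ T_1E_2^\circ),\qquad(E_1^\circ H_2,\ U_2,\ T_2),\qquad(H_1,\ U_1[T_1H_2]U_2,\ T_2).$$
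A match of the third form concatenates to a word $(h_1\lfloor s_1\rfloor t_1)(h_2\lfloor s_2\rfloor t_2)$, where $(h_i,s_i,t_i)$ matches $(H_i,U_i,T_i)$. For the first two forms, one of the two factors lies in $\eta'[E_i^\circ]$ instead. So (1) follows from the induction hypothesis.

For (2), write $w=w_1w_2$ with $w_i\in\sigma[E_i]$, and consider the induced markings. If both are empty, then $w\in\eta[E^\circ]$. If only the first is nonempty, only the second, or both, then we obtain a match of the first, second, or third form, respectively. In the last case, $t_1h_2$ is the word between the last mark of $w_1$ and the first mark of $w_2$.

*$E=E_1^*$.* Put $E^\circ=D:=(E_1^\circ)^*$. Let $(H_i,U_i,T_i)$, for $1\le i\le k$, list $\mathrm{Sp}(E_1)$. By Kleene's theorem we can compute an upper expression $W_{ij}$ for the union of all products
$$U_{i_1}\,[T_{i_1}DH_{i_2}]\,U_{i_2}\cdots[T_{i_{r-1}}DH_{i_r}]\,U_{i_r}\qquad(r\ge1,\ i_1=i,\ i_r=j).$$
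Take all triples $(DH_i,\ W_{ij},\ T_jD)$.

A match concatenates to a word $x_0(h_1\lfloor s_1\rfloor t_1)x_1\cdots(h_r\lfloor s_r\rfloor t_r)x_r$, where each $x_p$ lies in $\eta'[D]$ and each $(h_p,s_p,t_p)$ matches an element of $\mathrm{Sp}(E_1)$. This gives (1).

For (2), write $w$ as a product of words of $\sigma[E_1]$. Each maximal group of consecutive factors without marks lies in $\eta[D]$. The factors with marks, if there are any, provide the indices $i_1,\dots,i_r$. **Q.e.d. (Lemma 3.4)**

**Proof of Lemma 3.5.** For each constraint $X\in E$ of $S$, apply Lemma 3.4(2) to $\sigma(X)$, marked exactly at its cuts.

- If $X$ is not long, put $\pi(X)\in E^\circ$ into $S_{\rm low}$.
- If $X$ is long, with $\pi(X)=uXv$, choose $(H,U,T)\in\mathrm{Sp}(E)$ matched by $(\eta(u),\theta(X),\eta(v))$. Put $u\in H$ and $v\in T$ into $S_{\rm low}$.

Let $\mathcal D$ be the set of all $D$ such that $[D]$ occurs in a chosen $U$. The *type* of a block $b$ is the pair
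$$\big(\{D\in\mathcal D: b\in\eta[D]\},\ \{D\in\mathcal D:\bar b\in\eta[D]\}\big).$$
The type of $b$ determines the type of $\bar b$. Call two pairs $\{b,\bar b\}$ equivalent if they realize the same set of types. Let $B$ be the union of one pair of least weight from each class, together with $\{b_0,\bar b_0\}$.

Map each pair to the chosen pair of its class so that types are preserved, but leave $b_0$ and $\bar b_0$ fixed. This gives a map $\rho$ from the blocks to $B$ that preserves types, commutes with the involution, and does not increase weights.

For all $b\in B$ and $D\in\mathcal D$ with $b\in\eta[D]$, put $b\in D$ into $S_{\rm low}$. Let $U^B$ result from $U$ by replacing each $[D]$ with the union of these letters $b$, or with $\emptyset$ if there are none. Let $S_{\rm up}$ consist of the constraints $X\in U^B$ for the triples chosen above. Properties (2) and (4) hold by construction.

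For (3), put $\tau(Y)=\rho(\theta(Y))$. Induction on the subexpressions $V$ of a chosen $U$ shows that, if a sequence $s$ of blocks belongs to $V$ under the given interpretation, then $\rho(s)\in\tau[V^B]$. For brackets this holds because $\rho$ preserves types. For unknowns it is the definition of $\tau$. Each of the four operators preserves the claim.

For (1), the same induction shows that, if $b_1\cdots b_r\in\tau'[V^B]$, then $(\eta'(b_1),\dots,\eta'(b_r))$ belongs to $V$ under $(\eta',\theta')$. For brackets we use the constraints $b\in D$ of $S_{\rm low}$. Hence $(\eta'(u),\theta'(X),\eta'(v))$ matches the chosen triple if $X$ is long. If $X$ is not long, then $\eta'(\pi(X))\in\eta'[E^\circ]$. In both cases Lemma 3.4(1) shows that $\eta'\star\theta'$ satisfies $X\in E$.

Finally, frames have length at most $2em+3$. So for given $n,m,e$ the algorithm of Lemma 3.4 has only finitely many possible inputs up to renaming, and they can be listed. Together with $|B|\le2\cdot4^{|\mathcal D|}+2$, this gives a computable bound $d(n,m,e)$. **Q.e.d. (Lemma 3.5)**

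**Proof of Lemma 4.1.** Identify $c^k$ with $k$. Expressions then denote subsets of $\mathbb N$. Concatenation becomes the sum of sets, and $M^*$ is the set of finite sums of elements of $M$.

A *$k$-coloring* of $M\subseteq\mathbb N$ assigns one of $k$ colors to each element so that $(x+y)/2\in M$ whenever $x,y\in M$ have the same color.

*Claim 1: From $E$ one can compute a $k$ such that the set denoted by $E$ has a $k$-coloring for all values of the unknowns.*

Sets with at most one element have a 1-coloring. Let $M$ have a $k$-coloring and $M'$ a $k'$-coloring.

- For $M\cup M'$, use $k+k'$ colors, those of $M$ on $M$ and those of $M'$ on the rest.
- For $M\cap M'$, use the $kk'$ pairs of colors.
- For $M+M'$, fix a decomposition of each element and use the pair of colors of its two summands.
- For $M^*$, fix a representation of each element as a sum of elements of $M$. For each of the $k$ colors, record the parity of the number of summands of that color. This gives $2^k$ colors.

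The first three cases are immediate. In the last case, let $x$ and $y$ have the same color. Together they have an even number of summands of each color of $M$. Arrange these summands in pairs of equal color. The midpoints of the pairs lie in $M$ and add up to $(x+y)/2$. Q.e.d. (Claim 1)

*Claim 2: If $M$ has a $k$-coloring, then $x\in M^*$ iff $x=y_1+\dots+y_k$, where each $y_i$ is zero or a multiple of an element of $M$.*

Such sums lie in $M^*$. Conversely, let $x$ be a sum of $r$ elements of $M$. Among all its representations with $r$ summands, take one with the least sum of squares. Two different summands of the same color could be replaced with two copies of their midpoint, which would lower that sum. So at most $k$ different summands occur. Q.e.d. (Claim 2)

Now construct the formula by induction on $E$. Atoms, unions, intersections, and sums are expressed directly. For a star use Claim 2, with the $k$ that Claim 1 gives for its argument. The formula for the argument occurs only positively, so the result is existential. **Q.e.d. (Lemma 4.1)**

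**Proof of Lemma 4.2.** Let $M\subseteq\mathbb N^r$ be given by an existential formula over $(\mathbb N;0,1,+,\mid)$. We can compute a finite *basis* $M_0\subseteq M$ such that each element of $M$ lies componentwise above an element of $M_0$. Start with $M_0=\emptyset$. By (T3), decide whether some element of $M$ lies above no element of $M_0$. If so, find one by enumeration, add it, and repeat. This ends by Dickson's lemma.

Let $\sigma$ be minimal for some weighting, and let $a^k$ with $k\ge1$ be a factor of $\sigma(X)$. The set $\Lambda=A^2\setminus\{aa,\bar a\bar a\}$ is a $(1,1)$-set of at most $n^2$ windows. Each piece is a power of one letter, so no block equals its involute. The factor $a^k$ lies within one piece.

Apply Lemma 3.5 for this weighting, with this piece as $b_0$ if it is a block. Let $Z_0$ be the unknown of $S_{\rm low}$ that stands for the piece. For each unknown $Z$ of $S_{\rm low}$ write $\eta(Z)=c_Z^{n_Z}$ with a letter $c_Z$ and $n_Z\ge1$. Then $n_{Z_0}\ge k$.

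Let $M$ be the set of vectors $n'$ with $n'_Z=n'_{\bar Z}\ge1$ for which $\eta':Z\mapsto c_Z^{n'_Z}$ solves $S_{\rm low}$. Since $\ell=1$, all interior candidates are cuts. Hence each left-hand side in $S_{\rm low}$ is a single unknown or empty, and its value is a power of a known letter $c$.

For a lower expression $D$, let $D_c$ result from $D$ by replacing with $\emptyset$ all letters other than $c$ and all unknowns $Z$ with $c_Z\ne c$. Induction on $D$ gives $\eta'[D]\cap c^*=\eta'[D_c]$. So Lemma 4.1 yields an existential formula for $M$, computed from $S_{\rm low}$ and the letters $c_Z$.

Take $n'$ in the basis of $M$ below the vector $(n_Z)$. Then $\eta'\star\tau$ solves the original system, and its weight is at most that of $\sigma$. The unknown $Z_0$ occurs in $\pi(X)$ or in $\tau(X)$. Thus $n'_{Z_0}<n_{Z_0}$ would make the weight strictly smaller, contradicting minimality. Hence $k\le n_{Z_0}=n'_{Z_0}$.

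We can list all systems of size at most $d(n,n^2,1)$ with left-hand sides of length at most one, together with all choices of letters $c_Z$. Let $g(n)\ge1$ exceed all entries of all the resulting bases. **Q.e.d. (Lemma 4.2)**

**Proof of Lemma 4.3.** Put $e=g(d(n,2,1))+3$. Let $\sigma$ be a shortest solution, and suppose that $w^e$ with $w\neq\varepsilon$ is a factor of $\sigma(X)$. By (T2), the primitive root of $w$ has an unbordered conjugate $P$. Then $P^{e-1}$ is a factor of $\sigma(X)$. Since $P$ and $\bar P$ are unbordered, $\Lambda=\{PP,\bar P\bar P\}$ is a $(|P|,1)$-set of windows.

The word $\bar P$ does not occur in a power of $P$. Otherwise $P=uv$ and $\bar v\bar u=vu$ for some $u,v$. Comparing lengths gives $u=\bar u$ and $v=\bar v$. Both words are reduced, so both are empty, which is impossible. Moreover, being unbordered, $P$ occurs in its own powers only at multiples of $|P|$.

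Hence the $e-2$ inner boundaries of $P^{e-1}$ are consecutive cuts of $\sigma(X)$. So $\theta(X)$ has $e-3$ consecutive blocks equal to $P$.

Apply Lemma 3.5 with the weighting 1 and with $b_0=P$. This is allowed because blocks are nonempty and reduced. Then $\tau(X)$ has the factor $b_0^{e-3}$.

Give each $b\in B$ the weight $|b|$. If $S_{\rm up}$ had a solution $\tau'$ lighter than $\tau$, then $\eta\star\tau'$ would be a solution shorter than $\eta\star\tau$, and hence shorter than $\sigma$. So $\tau$ is minimal. This contradicts Lemma 4.2. **Q.e.d. (Lemma 4.3)**

**Proof of Theorem 4.4.** Let $\sigma$ be a shortest solution of a reduced system $S$ of size at most $n$, where $n\ge1$. Take $e$ from Lemma 4.3 and put $m=2n$.

*Windows at each scale.* Let $\ell\ge1$, and let $X$ be an unknown with $|\sigma(X)|\ge3\ell$. The factor $\sigma(X)[\ell,2\ell)$ contains no $e$-th power, so its least period exceeds $\ell/e$. By (T1) it has a position with local period above $\ell/e$. Let $i$, with $\ell\le i\le2\ell$, be this position in $\sigma(X)$. The window $\sigma(X)[i-\ell,i+\ell)$ extends the factor, so its central local period also exceeds $\ell/e$.

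Let $\Lambda_\ell$ consist of one such window for each such $X$, together with the involutes. It is an $(\ell,e)$-set of at most $m$ windows. Since $\bar X$ is an unknown too, each value of length at least $3\ell$ has a cut within distance $2\ell$ of each end. So all fragments have length at most $3\ell$. Lemma 3.5 gives systems $S^\ell_{\rm low}$ and $S^\ell_{\rm up}$ with solutions $\eta_\ell$ and $\tau_\ell$.

*A short lower solution.* Keep the values of the fragment unknowns. By Lemma 3.5(4), the constraints on a pair $\{b,\bar b\}\subseteq B$ then say that the value of $b$ lies in a certain regular language, independently of the other pairs. This language is nonempty by Lemma 3.5(2). It can be computed from $S^\ell_{\rm low}$ and the values of the fragment unknowns.

For given $n$ and $\ell$, the finitely many possibilities for these data can be listed. Hence there is a nondecreasing function $f$, computable uniformly in $n$ and with $f(\ell)\ge3\ell$, that has the following property. The system $S^\ell_{\rm low}$ has a solution $\eta'_\ell$ that agrees with $\eta_\ell$ on the fragment unknowns and whose values have length at most $f(\ell)$.

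*Comparing two scales.* Compute an upper bound $r$ on the number of possible pairs of a lower system and a family of frames, up to renaming of the lower unknowns. It does not depend on $\ell$. Put
$$\ell_0=1,\qquad\ell_{i+1}=3em\,f(\ell_i)+1.$$
We claim that all values of $\sigma$ are shorter than $3\ell_r$.

Suppose not. Then some unknown is long at all the scales $\ell_0,\dots,\ell_r$. There are $i<j\le r$ such that, after renaming, the scales $\ell_i$ and $\ell_j$ have the same frames and the same lower system. By Lemma 3.5(1) at the scale $\ell_j$, the valuation
$$\sigma'=\eta'_{\ell_i}\star\tau_{\ell_j}$$
solves $S$. The frames determine which unknowns are long, so these are the same at both scales.

If $X$ is not long, then $\sigma'(X)=\eta_{\ell_i}(\pi(X))=\sigma(X)$. If $X$ is long, then $|\sigma(X)|\ge2\ell_j$. By Lemma 3.2, the number of its pieces at the scale $\ell_j$ is at most
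$$\frac{em\,|\sigma(X)|}{\ell_j}+2em+2\ \le\ \frac{3em\,|\sigma(X)|}{\ell_j}.$$
In $\sigma'(X)$ each piece is replaced with a word of length at most $f(\ell_i)$. As $\ell_j>3em\,f(\ell_i)$, we get $|\sigma'(X)|<|\sigma(X)|$. Thus $\sigma'$ is shorter than $\sigma$, a contradiction.

To decide solvability, test all valuations whose values are shorter than $3\ell_r$. **Q.e.d. (Theorem 4.4)**

**Proof of Corollary 4.5.** Replace complemented subexpressions with equivalent regular expressions. With new unknowns $W,W',W''$, replace $u\ne v$ with the disjunction of all
$$u=vaW,\qquad v=uaW,\qquad u=WaW'\wedge v=WbW''\qquad(a,b\in A_0,\ a\ne b\text{ in the last case}).$$
Write $u=v$ as $u\in v$. Replace $u\in E$ with $X\in u\wedge X\in E$ for a new $X$. After passing to disjunctive normal form, we have finitely many simple systems.

Add formal involutes of all letters and unknowns, and constrain the unbarred unknowns to $A_0^*$. All values are then reduced, so the constraints for reducedness can be added without effect. Now Theorem 4.4 applies. **Q.e.d. (Corollary 4.5)**

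**Proof of Theorem 5.2.** A term $f_k(\cdots f_1(c)\cdots)$ is given by its *leaf* $c$ and its word $f_1\cdots f_k$. Guess the leaf of the value of each $\gamma$-variable and each raising variable that occurs in the goals or in $R$. There are finitely many guesses up to renaming of variables foreign to the problem.

The guess determines $U_\sigma\circ R$, so we can discard the guesses that violate the variable-condition, in either version. Take an unknown for the word of each value. Each instantiated term now has a known leaf, and its word is a known pattern.

Fix a goal. Its instantiated lemmas and the atoms of its negative literals are definite clauses without equality. Consider their least Herbrand model, with equality read as identity. If a positive literal of the sequent holds there, it follows from these clauses. If none does, the model refutes the goal. So the goal is closed iff one of its positive literals holds in this model.

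An equation holds there iff its sides are identical. An atom with a predicate of arity other than one holds iff it is the atom of a negative literal. These conditions are positive combinations of comparisons of leaves and word equations.

For the unary predicates, draw an edge from $P$ to $Q$ for each instantiated lemma $\forall z\,(P(z)\to Q(t))$. Call the edge *proper* if the leaf of $t$ is $z$, and label it with the pattern of $t$ in this case. A predicate is nonempty in the model iff it can be reached from the predicate of a negative literal. This does not depend on the unknowns.

The *start atoms* are the unary atoms of the negative literals and the conclusions of the improper edges with nonempty source. By induction on derivations, $Q(t)$ holds iff there is a start atom $P(s)$ with the same leaf as $t$ such that the word of $t$ belongs to
$$(\text{word of }s)\cdot E_{PQ}.$$
Here $E_{PQ}$ is an expression for the labels of the paths of proper edges from $P$ to $Q$, including the empty path if $P=Q$.

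So each guess leads to a formula covered by Corollary 4.5. **Q.e.d. (Theorem 5.2)**

**Proof of Theorem 5.3.** For $N\ge2$ let $M_N$ be the additive monoid generated by $N$ and $N+1$. The sums of $k$ generators are $kN,\dots,kN+k$. Hence $qN+r$ with $0\le r<N$ lies in $M_N$ iff $r\le q$.

*Claim: The conditions $g\notin M_N$, $\ g+N\in M_N$, and $g+N+1\in M_N$ hold together iff $g+N+1=N^2$.*

Write $g=qN+r$ with $0\le r<N$. The first two conditions say that $r=q+1$. If $r+1<N$, the third then requires $r+1\le q+1$, which is false. So $r=N-1$ and $q=N-2$, which means $g=N^2-N-1$. This number satisfies all three conditions. Q.e.d. (Claim)

Thus $y=x^2$ iff, for $N=x+2$, some $g$ satisfies the three conditions and $g+N+1=y+4x+4$. Products can be expressed with squares and sums. By Matiyasevich (1970), solvability of Diophantine equations in $\mathbb N$ is undecidable. The same therefore holds for conjunctions of linear equations and of conditions $s\in M_N$ and $g\notin M_N$, where $s$ is a sum of unknowns and constants.

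(1): Represent $k$ by $a^k$. Sums become patterns, and $M_N$ becomes $(Y\cup Z)^*$, where $Y$ represents $N$ and $Z=Ya$.

(2): Use the constant $0$, the function symbol $a$, and a raising variable $x$ for each number. The goal $x(a(0))=a(x(0))$ is closed iff the value of $x$ has the form $\lambda z.\,a^k(z)$. Put these goals into $G_1$. Add the linear equations as goals, with composition for addition.

For a condition on $s$ and $M_N$, positive or negative, take a new predicate $P$, the literals $\neg P(0),\ P(s(0))$, and the lemmas
$$\forall z\,(P(z)\to P(N(z))),\qquad\forall z\,(P(z)\to P(a(N(z)))).$$
For each positive condition, add these literals and lemmas to $G_1$ as a separate goal. Collect the literals and lemmas of all negative conditions in one goal, which is the only element of $G_0$.

Since the predicates are distinct, a substitution that closes $G_1$ also closes $G_0$ iff it violates some negative condition. So the inclusion holds iff the conjunction is unsolvable. **Q.e.d. (Theorem 5.3)**

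**Proof of Theorem 6.1.** Let $A$ consist of the generators of $F$ and their inverses, and represent elements by reduced words. We express each condition, with new unknowns, as a finite disjunction of reduced systems. Theorem 4.4 then applies.

(1): This is the standard reduction, cf. Diekert, Gutiérrez & Hagenah (2005). For reduced words, $xy=z$ holds in $F$ iff $x=pq$, $y=\bar qr$, and $z=pr$ as words, for some reduced $p,q,r$. So each group term can be named by an unknown. By Benois (1969), the reduced words that represent a rational subset of $F$ form an effectively regular language. This covers $u\in L$, $u\notin L$, and $uv^{-1}\notin\{1\}$.

(2): By Stallings (1983), the finitely generated subgroups of $F$ are exactly the groups of labels of closed paths at the base vertex of finite connected folded graphs. The rank of the subgroup is the cycle rank of the graph. We may assume that only the base vertex can have degree below two.

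Suppress the vertices of degree two other than the base. For rank at most $k$ this leaves at most $3k$ edges. They are labeled with nonempty reduced words, the reverse edge carrying the involute, and different oriented edges leaving a vertex begin with different letters. Conversely, each such labeling describes a folded graph.

Guess the graph and the first letters, and take an unknown for each label. Let $E_v$ be an expression for the labels of the paths from the base $o$ to the vertex $v$. A reduced word $x$ lies in $H$ iff $x\in E_o$.

Paths from $o$ are determined by their labels. Following $x$ along whole edges for as long as possible, we see that $x\notin H$ iff there are $v,p,r$ such that

- $x=pr$ and $p\in E_v$;
- no label of an edge leaving $v$ is a prefix of $r$;
- $v\ne o$ or $r\ne\varepsilon$.

Finally, $y$ is not a prefix of $r$ iff $y=raW$ for a letter $a$, or $y=WaW'$ and $r=WbW''$ for letters $a\ne b$.

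(3): We have $u\notin\langle v_1,\dots,v_k\rangle$ iff some $H$ of rank at most $k$ contains $v_1,\dots,v_k$ but not $u$.

(4): First, $s\in\langle v\rangle$ iff there are reduced words $h,c,t$ with $t\in c^*\cup\bar c^*$ such that $v=hch^{-1}$ and $s=hth^{-1}$ in $F$. For necessity take $c$ cyclically reduced. If $v$ and $w$ commute, then $u\in\langle v,w\rangle$ iff $u$ is the product of an element of $\langle v\rangle$ and an element of $\langle w\rangle$.

If $v$ and $w$ do not commute, they generate a subgroup of rank two. Guess a graph of cycle rank two for a subgroup $H$, as in (2). A spanning tree gives a basis $y,z$ of $H$ as group terms in the edge labels.

By Nielsen's commutator test, elements $v,w$ of a free group with basis $y,z$ generate this group iff their commutator $[v,w]$ is conjugate in it to $[y,z]^{\pm1}$, cf. Magnus, Karrass & Solitar (1966), Theorem 3.9. Hence $H=\langle v,w\rangle$ iff $v,w\in H$ and $[v,w]=h[y,z]^{\pm1}h^{-1}$ for some $h\in H$. It remains to add $u\in H$. **Q.e.d. (Theorem 6.1)**

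## References and Notes

P. Barceló, J. Reutter, L. Libkin (2013). *Parameterized Regular Expressions and Their Languages.* Theoretical Computer Sci. 474, pp. 21–45.

A. P. Bel'tyukov (1976). *Decidability of the Universal Theory of Natural Numbers with Addition and Divisibility.* Zap. Nauchn. Sem. LOMI 60, pp. 15–28.

M. Benois (1969). *Parties rationnelles du groupe libre.* C. R. Acad. Sci. Paris, Sér. A 269, pp. 1188–1190.

L. Ciobanu (2024). *Word Equations, Constraints, and Formal Languages.* arXiv:2406.02160.

A. Degtyarev, Yu. Matiyasevich, A. Voronkov (1996). *Simultaneous Rigid E-Unification and Related Algorithmic Problems.* 11th LICS, IEEE.

V. Diekert, C. Gutiérrez, C. Hagenah (2005). *The Existential Theory of Equations with Rational Constraints in Free Groups is PSPACE-Complete.* Information and Computation 202, pp. 105–140.

F. Eisenbrand, G. Shmonin (2006). *Carathéodory Bounds for Integer Cones.* Operations Research Letters 34, pp. 564–568.

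W. M. Farmer (1988). *A Unification Algorithm for Second-Order Monadic Terms.* Annals of Pure and Applied Logic 39, pp. 131–174.

D. D. Freydenberger, M. Holldack (2018). *Document Spanners: From Expressive Power to Decision Problems.* Theory of Computing Systems 62, pp. 854–898.

W. D. Goldfarb (1981). *The Undecidability of the Second-Order Unification Problem.* Theoretical Computer Sci. 13, pp. 225–230.

Yu. Gurevich, A. Voronkov (1999). *Monadic Simultaneous Rigid E-Unification.* Theoretical Computer Sci. 222, pp. 133–152.

A. Jeż (2016). *Recompression: A Simple and Powerful Technique for Word Equations.* J. ACM 63, Article 4.

A. W. Lin, R. Majumdar (2018). *Quadratic Word Equations with Length Constraints, Counter Systems, and Presburger Arithmetic with Divisibility.* arXiv:1805.06701.

L. Lipshitz (1978). *The Diophantine Problem for Addition and Divisibility.* Trans. AMS 235, pp. 271–283.

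M. Lothaire (1983). *Combinatorics on Words.* Addison-Wesley.

W. Magnus, A. Karrass, D. Solitar (1966). *Combinatorial Group Theory.* Interscience.

G. S. Makanin (1977). *The Problem of Solvability of Equations in a Free Semigroup.* Mat. Sbornik 103, pp. 147–236.

G. S. Makanin (1982). *Equations in a Free Group.* Izv. Akad. Nauk SSSR, Ser. Mat. 46, pp. 1199–1273.

Yu. Matiyasevich (1970). *Enumerable Sets are Diophantine.* Dokl. Akad. Nauk SSSR 191, pp. 279–282.

D. Miller (1992). *Unification under a Mixed Prefix.* J. Symbolic Computation 14, pp. 321–358.

W. Plandowski (2004). *Satisfiability of Word Equations with Constants is in PSPACE.* J. ACM 51, pp. 483–496.

K. U. Schulz (1992). *Makanin's Algorithm for Word Equations: Two Improvements and a Generalization.* LNCS 572, pp. 85–150, Springer.

J. R. Stallings (1983). *Topology of Finite Graphs.* Inventiones Mathematicae 71, pp. 551–565.

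C.-P. Wirth (1998). *Full First-Order Sequent and Tableau Calculi With Preservation of Solutions and the Liberalized δ-Rule but Without Skolemization.* Research Report 698/1998, Universität Dortmund. arXiv:0902.3730.

¹ In Wirth (1998) the free variables stay first-order and raising takes place in the semantics. Explicit raising variables are an addition to his syntax. They allow one rigid function to be applied to different arguments.

² Definition 5.1 takes the lemmas of each goal as given. If they are proved in the same forest, the leaves of their trees are further goals, and the lemma application relation has to be acyclic for the forest to be sound.
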